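# Damped Gaussian Filter for Log-Concave Prediction with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction in which a learner outputs a distribution over a $d$-dimensional parameter and pays the mix loss of an arbitrary convex function. This covers every log-concave likelihood and every mixable loss that is convex in the parameter. Bayes' rule has regret $O(d\ln T)$ over $T$ rounds, but it stores all past losses. To our knowledge, polylogarithmic regret with a bounded summary was known only for losses with additional structure. Building on the portfolio algorithm of Mhammedi and Rakhlin, we show that a mixture of $O(\ln T)$ Gaussians, stored in $\widetilde O(d^3)$ bits, has regret $\widetilde O(d^2)$ for all convex losses. We also show that every learner with $S$ bits of memory has regret $\widetilde\Omega(d^2/\ln S)$. With polynomial memory, the minimax regret is therefore $d^2$ up to logarithmic factors. The upper bound has two ingredients. The first is a quadratic surrogate, formed by multiplying tangent planes by random affine functions, which is valid on a large ellipsoid. The second is a restart argument in which a comparator that leaves this ellipsoid pays for the restart.

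## 1 Introduction

We study the following game. In round $t$, a learner chooses a probability distribution $q_t$ on $\mathbb R^d$. The environment then reveals a convex loss $\ell_t$, and the learner pays the *mix loss*
$$\operatorname{mix}(q_t,\ell_t):=-\ln \mathbb E_{\theta\sim q_t}e^{-\ell_t(\theta)}.$$
The regret against a point $\theta$ of the unit ball is
$$\operatorname{Regret}_T(\theta):=\sum_{t=1}^T\big(\operatorname{mix}(q_t,\ell_t)-\ell_t(\theta)\big).$$
When $\ell_t$ is a negative log-likelihood, $q_t$ plays the role of a posterior, and the mix loss is the log-loss of its predictive distribution. Probit, Poisson and censored regression are of this form, as are conditional random fields. For $G$-Lipschitz losses, Bayes' rule with a uniform prior has regret $O(d\ln(GT))$; see [19, 14, 9] for this argument and its variants.

Bayes' rule has to remember the function $\ell_1+\dots+\ell_t$, which in general has no short description. Sampling makes its predictions computable in polynomial time [9, 7], but still uses all past data. A common alternative, going back to assumed density filtering [18], is to keep only a Gaussian approximation. For general convex losses, the guarantees known for such online variational methods are of order $\sqrt T$ [4]. Faster rates can be derived when the approximation is known to stay close to the exact posterior [17].

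Logarithmic regret with a bounded summary has been obtained for particular classes of losses (see Table 1). Online Newton Step [10] needs exp-concavity and pays a factor $G$. The algorithms of [12, 1] treat the logistic loss, and also pay a factor $G$. The Gaussian forecaster of [13] needs smoothness and a quadratic lower bound on each loss. For portfolios, the dependence on $G$ was removed in [16, 20], and the optimal rate was reached in [22].

This leaves a general question. *Does convexity alone allow polylogarithmic regret with memory polylogarithmic in $T$, and at what price in the dimension?* Related questions about running time were posed for portfolios in [15] and for logistic regression in [9]. For general convex losses, we know of neither an earlier algorithm with such a guarantee nor a lower bound separating bounded memory from Bayes' rule.

| Algorithm | Losses | Regret | Memory | References |
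|---|---|---|---|---|
| Bayes' rule | convex | $d\ln(GT)$ | all past losses | [19, 9] |
| Gradient descent | convex | $G\sqrt T$ | $d$ numbers | [21] |
| ONS | $\alpha$-exp-concave | $(G+1/\alpha)d\ln T$ | $d^2$ numbers | [10] |
| AIOLI | logistic | $Gd\ln(GT)$ | $d^2$ numbers | [12] |
| AdaMix+DONS | portfolios | $d^2\ln^5T$ | $\operatorname{poly}(d,\ln T)$ numbers | [16] |
| BISONS | portfolios | $d^2\ln^2T$ | $\operatorname{poly}(d)$ numbers | [20] |
| Algorithm of [22] | portfolios | $d\ln T$ | $\operatorname{poly}(d)$ numbers | [22] |
| Algorithm 2 | convex | $d^2\ln^5(dGT)$ | $d^3\ln^2(dGT)$ bits | **this work**, Cor. 10 |
| Lower bound, $G=T\ge d^6$ | convex | $d^2\ln T/\ln(Sd\ln T)$ | $S$ bits | **this work**, Thm. 11 |

*Table 1: Regret and memory, up to constants.*

**Contributions.** We settle the question up to logarithmic factors. Our algorithm predicts with a mixture of $O(\ln T)$ Gaussians and has regret $O(d^2\ln^5(dGT))$ with high probability, even against an adaptive environment. It needs no smoothness, curvature or generalized linear structure. The main theorem also allows losses that are not Lipschitz or that take the value $+\infty$.

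We then prove that the factor $d^2$ is necessary. Achieving regret $d^{2-c}\operatorname{polylog}(T)$ for a constant $c>0$ requires $\exp(d^{\Omega(1)})$ bits of memory. This lower bound concerns the class of all convex losses. It does not exclude better rates for special families, as the case of portfolios shows.

The architecture of the algorithm comes from Mhammedi and Rakhlin [16]. The new parts are the surrogate, the treatment of very steep losses, and the lower bound.

**Outline.** §2 fixes the setting. §3 recalls the idea we take from [16] and explains what is needed to apply it. §4 gives the algorithm and its guarantee, and §5 gives the lower bound. All proofs are in the appendix.

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\operatorname{vol}$ be Lebesgue measure scaled so that $\operatorname{vol}(\mathbb B)=1$. Other radii are handled by rescaling $\theta$. A *loss* is a closed convex function $\ell:\mathbb R^d\to(-\infty,+\infty]$ whose domain has non-empty interior. In our upper bounds, $\ell_t$ may depend on all randomness used before it is revealed.

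**Memory.** A *learner with $S$ bits* carries a state in $\{0,1\}^S$ from one round to the next. Its prediction is a function of the state. Its next state is a function of the current state and the whole of $\ell_t$. Both functions may also depend on $t$ and on a random tape, which are not counted as memory.

**Mixability.** A prediction game is $\eta$-mixable if, for every distribution $P$ on actions, some action $a$ satisfies $f(a)\le-\eta^{-1}\ln\mathbb E_Pe^{-\eta f}$ for every loss $f$ of the game. Suppose that expert $\theta$ recommends $a_t(\theta)$ and that $\theta\mapsto f_t(a_t(\theta))$ is a loss in the above sense. A regret bound for $\ell_t=\eta f_t\circ a_t$ then transfers to that game, divided by $\eta$. Our game is itself of this kind, with distributions as actions and point masses as experts. It is thus the hardest game of the class.

**Proximal Decomposition.** The following identity isolates the part of a loss that a shift of a Gaussian cannot absorb.

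**Lemma 1.** *Let $A=F^\top F\succ0$, $\mu\in\mathbb R^d$, and let $\ell$ be a loss. Let $p$ and $m$ be the minimizer and the minimum of $\ell(\theta)+\frac12\|\theta-\mu\|_A^2$. Put $x=x(\theta):=F(\theta-p)$, and define $r$ by*
$$\ell(\theta)+\tfrac12\|\theta-\mu\|_A^2=m+\tfrac12\|x\|^2+r(x).$$
*Then $r$ is closed and convex, and $r\ge r(0)=0$. Moreover, with $\delta:=-\ln\mathbb E_{\xi\sim\mathcal N(0,I)}e^{-r(\xi)}$, every $\theta$ in the domain of $\ell$ satisfies*
$$\operatorname{mix}(\mathcal N(\mu,A^{-1}),\ell)-\ell(\theta)=\tfrac12\|\theta-\mu\|_A^2-\tfrac12\|x\|^2-r(x)+\delta.\tag{1}$$

**Additional Notation.** We write $\|y\|_A^2=y^\top Ay$, $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ln(dGT)$.

## 3 Background, Obstacles, and Sketch of the Solution

### 3.1 Restarts That Occur Only in the Analysis

The portfolio algorithm of Luo, Wei and Zheng [15] replaces each loss by a quadratic, which is a lower bound only for comparators not too far from the iterates. When the comparator gets too far, a large negative term appears in the regret, and this term pays for a restart. Their algorithm detects that moment by solving an optimization problem over all past losses.

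Mhammedi and Rakhlin [16] showed that the moment need not be detected. They run copies of a base algorithm on geometric intervals [5] and aggregate them using mixability. The *proof* may then switch to fresh copies at a time that depends on the unknown comparator. The algorithm never revisits an old loss.

### 3.2 Negative Terms without a Barrier

In [15, 16], the negative term comes from a logarithmic barrier on the simplex with increasing learning rates. We obtain it from the term $-\frac12\|x\|^2$ in (1).

Suppose we can bound $r$ from below on $\{\|x\|\le R\}$ by a quadratic and absorb that quadratic into the Gaussian. Suppose also that the regret incurred in doing so is at most $\kappa$ times the increase of $\ln\det A$. Then (1) telescopes, and a copy has regret $\widetilde O(\kappa d)$ until the comparator first has $\|x\|>R$. At that time it gains $\Omega(R^2)$. Restarts are therefore free if $R^2$ exceeds $\widetilde O(\kappa d)$. To get regret $\widetilde O(d^2)$, we need $\kappa=\widetilde O(R)$.

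### 3.3 Curvature from Random Products

**Limitation of the usual surrogate.** Let $\langle g,x\rangle-b$ be the tangent plane of $r$ at a Gaussian point $\xi$. Since $r\ge0$, multiplying this plane by a number in $[0,1]$ preserves the lower bound. Multiplying by an affine function of $\langle g,x\rangle$, as in the ellipsoid method, gives curvature of order $\|g\|/R$ at a cost of order $b$. But $b/\|g\|$ can be as large as $\sqrt d$, so this only yields $\kappa\approx R\sqrt d$.

**Our approach.** We put the sample itself into the multiplier:
$$\big(1+\langle\xi,x\rangle/\kappa\big)\big(\langle g,x\rangle-b\big).$$
The Hessian of this product is usually indefinite. Its trace, however, is $2\langle g,\xi\rangle/\kappa\ge2b/\kappa$, and the trace controls the increase of $\ln\det A$. The multiplier is not in $[0,2]$ on the whole ball of radius $R$. For each fixed $x$ in that ball, it is in $[0,2]$ with high probability once $\kappa\approx R\sqrt{\ln T}$. We can therefore discard a set of comparators of negligible volume. Gaussian surrogates on a trust region, combined with restarts, also appear in bandit convex optimization [3, 8].

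**Steep losses.** A single plane does not suffice when $\delta$ is large. For example, $\delta=d\ln2$ if $r$ is the convex indicator of an orthant. We therefore take $\widetilde O(d)$ planes in each round. After each one we move the sampling center, which keeps the total cost linear in the number of planes.

## 4 A Bounded-Memory Algorithm for Convex Losses

Fix $T\ge2$ and $\varepsilon\in(0,1/2]$, and let $\Lambda:=\ln(dT/\varepsilon)$. We use $L:=\lfloor\log_2T\rfloor+1$ copies of the base algorithm, which make $n:=TL\le T^2$ updates in total. Set
$$k:=1+\sqrt{2\ln(nN)},\qquad R:=160LkN,\qquad\kappa:=kR,$$
where $N$ is the least positive integer such that
$$N\ge8d\ln(2dRT/\varepsilon).\tag{2}$$
Since $\ln R=O(\ln(TN))$, we have $N=O(d\Lambda)$ and $R^2=O(d^2\Lambda^5)$. Note that $N\ge8d$, $k\ge3$ and $\kappa\ge R\ge160N$. We have not optimized the constants.

### 4.1 Base Algorithm: Damped Gaussian Filter (DGF)

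The base algorithm has a state $(\mu,A)$ and predicts $\mathcal N(\mu,A^{-1})$. Its *initial state* is $(0,I)$.

A *cut* of $r$ at $y$ is an affine function $a\le r$ with $a(y)=r(y)\wedge N$. If $y$ is interior to the domain of $r$, we take a tangent plane and scale it down if necessary. If $y$ is outside the closure of the domain, we take a scaled separating hyperplane. Both choices are valid because $r\ge0$. The remaining points form a null set.

---

**Algorithm 1** DGF (Base Algorithm): one update of $(\mu,A)$ with the loss $\ell$.

1. Compute $F$, $p$ and $r$ as in Lemma 1, and set $z_1=0$.
2. For $i=1,\dots,N$:
   - Draw $\xi_i\sim\mathcal N(0,I)$. Let $a_i$ be a cut of $r$ at $z_i+\xi_i$, with gradient $g_i$.
   - Set $s_i=\frac1{4N}\wedge\frac1{|\langle g_i,\xi_i\rangle|+\|g_i\|}$, $\;v_i=s_ig_i$, $\;b_i=-s_ia_i(0)$, and $z_{i+1}=z_i-v_i$.
   - Set $\zeta_i=\pm\xi_i+g_i/\|g_i\|$, with the sign chosen so that $\langle g_i,\pm\xi_i\rangle\ge0$. Here $1/0=\infty$ and $0/0=0$.
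3. If $\|[\xi_1\cdots\xi_N]\|_{\rm op}>3\sqrt N$, return the initial state.
4. Set $K=\kappa^{-1}\sum_i(\zeta_iv_i^\top+v_i\zeta_i^\top)$ and $w=\sum_i(v_i-b_i\zeta_i/\kappa)$. Then set
$$A^+=F^\top(I+K)F,\qquad\mu^+=p-F^{-1}(I+K)^{-1}w.$$
5. Set $A'=A^++I/T$ and $\mu'=(A')^{-1}A^+\mu^+$. Round each entry of $A'-I/(4T)$ to the nearest multiple of $1/(2dT)$ to get $\tilde A$. Round each entry of $\mu'$ to the nearest multiple of $e^{-2N}$ to get $\tilde\mu$.
6. If $\det\tilde A>e^N$ or $\|\mu'\|>4RT$, return the initial state. Otherwise return $(\tilde\mu,\tilde A)$.

---

Step 4 is a Newton step on the quadratic
$$Q(x):=\tfrac12\|x\|^2+\sum_{i=1}^N\Big(1+\frac{\langle\zeta_i,x\rangle}\kappa\Big)\big(\langle v_i,x\rangle-b_i\big)=\tfrac12x^\top(I+K)x+\langle w,x\rangle-\sum_{i=1}^Nb_i,$$
so that $\frac12\|\theta-\mu^+\|_{A^+}^2=Q(x(\theta))-\min Q$. Steps 5 and 6 keep the state finite.

We measure the size of an update by
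$$c_i:=\langle v_i,\zeta_i\rangle=|\langle v_i,\xi_i\rangle|+\|v_i\|\in[0,1],\qquad C:=\sum_{i=1}^Nc_i\in[0,N].$$
Let $\bar C$ be the expectation of $C$ given the current loss and everything that precedes the update.

**Cost and Progress of an Update.** We first show that the surrogate costs $O(C)$ and increases the log-determinant by at least $C/\kappa$.

**Lemma 2.** *If the update passes Step 3, then*
$$\|K\|_{\rm op}\le\tfrac18,\qquad\|w\|\le\tfrac32\sqrt C,\qquad\ln\det(I+K)\ge C/\kappa,\qquad\min Q\ge-3C.$$

Next, the surrogate is a lower bound up to an error that is rarely positive.

**Lemma 3.** *Let $V(x):=\sum_{i=1}^N\big(|\langle\xi_i,x\rangle|/R-(k-1)\big)_+$. If $\|x\|\le R$, then*
$$Q(x)\le\tfrac12\|x\|^2+\tfrac12r(x)+RV(x).$$

The term $\delta$ in (1) is also controlled by the size of the update, up to the level $N$.

**Lemma 4.** *Every update satisfies $\delta\wedge N\le17\bar C$.*

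The following lemma accounts for rounding. Let $\mathcal E:=\{\theta:\|\theta-\mu'\|_{\tilde A}\le2R\}$.

**Lemma 5.** *Every state satisfies $1\le\det A\le e^N$ and can be stored in $O(d^2N)$ bits. If an update passes Step 3, then $\ln\det\tilde A\ge\ln\det A+C/\kappa$. If in addition $\theta\in\mathbb B$ and $\|x(\theta)\|\le R$, then:*

*I) $\theta\in\mathcal E$ and $\|\mu'\|\le4RT$;*

*II) $\frac12\|\theta-\tilde\mu\|_{\tilde A}^2\le Q(x(\theta))-\min Q+2/T$, provided that $\det\tilde A\le e^N$.*

**Typical Comparators.** We now remove the comparators for which some step of the analysis fails. Consider $L$ copies run for $T$ rounds with independent samples. Each copy may also be restarted, that is, put in the initial state, at prescribed rounds.

**Lemma 6.** *With probability at least $1-\varepsilon$, the following hold.*

*I) Every update passes Step 3.*

*II) For every copy and every interval of rounds, $\sum_u\bar C_u\le2\sum_uC_u+2N^2$.*

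*III) There is a set $\Theta\subseteq\mathbb B$ with $\operatorname{vol}(\mathbb B\setminus\Theta)<\varepsilon^d$ such that each $\theta\in\Theta$ satisfies the following, where $x=x(\theta)$:*

- *(a) in every update, $\delta\le r(x)/R+\|x\|^2/(2R^2)+N/2$;*
- *(b) in every update with $\det\tilde A>e^N$, we have $\theta\notin\mathcal E$;*
- *(c) the sum of $V(x)$ over all updates with $\|x\|\le R$ is at most $N$.*

Together, these lemmas give a regret bound with the negative term described in §3.2.

**Theorem 7 (Base Algorithm Regret).** *Assume the event of Lemma 6, and let $\theta\in\Theta$ have finite losses. Consider a copy that is in the initial state at round $s$ and has no prescribed restart in $(s,t]$. Let $q_u$ be its prediction and $x_u=x_u(\theta)$ its coordinates in round $u$. If $\|x_u\|\le R$ for all $u\in[s,t)$, then*
$$\sum_{u=s}^t\big(\operatorname{mix}(q_u,\ell_u)-\ell_u(\theta)\big)\le39\kappa N-\tfrac14\|x_t\|^2.$$

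### 4.2 Meta-Algorithm over Geometric Intervals

As in [16], we aggregate copies that run on geometric intervals. We use a rounded version of Fixed Share [11], so that the weights have short descriptions.

---

**Algorithm 2** Mixture of restarted filters.

Start copies $j=0,\dots,L-1$ of DGF in the initial state, with weights $\pi_{1,j}=1/L$. For $t=1,\dots,T$:

1. Restart every copy $j$ such that $2^j$ divides $t$.
2. Let $q_t^j$ be the prediction of copy $j$, and play $q_t=\sum_j\pi_{t,j}q_t^j$.
3. Observe $\ell_t$, and let $\hat\pi_t$ be the probability vector with $\hat\pi_{t,j}\propto\pi_{t,j}e^{-\operatorname{mix}(q_t^j,\ell_t)}$.
4. Set $\pi_{t+1,j}=\big(\lfloor n(1-1/T)\hat\pi_{t,j}\rfloor+1\big)/n$. These weights sum to at most one. Add the remainder to $\pi_{t+1,0}$.
5. Update every copy with Algorithm 1.

---

**Proposition 8.** *For every copy $j$ and all $1\le s\le t\le T$,*
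$$\sum_{u=s}^t\big(\operatorname{mix}(q_u,\ell_u)-\operatorname{mix}(q_u^j,\ell_u)\big)\le1+\ln n.$$

### 4.3 Final Guarantee

**Theorem 9.** *Algorithm 2 uses $O(d^3\Lambda^2)$ bits of memory. For any sequence of losses, with probability at least $1-\varepsilon$,*
$$\operatorname{Regret}_T(\theta)\le R^2/4=O(d^2\Lambda^5)$$
*for all $\theta\in\mathbb B$ outside a set of volume less than $\varepsilon^d$.*

In particular, every ball of radius $\varepsilon$ inside $\mathbb B$ contains a comparator for which the bound holds. This gives a uniform bound for Lipschitz losses.

**Corollary 10.** *Suppose the losses are $G$-Lipschitz with $G\ge1$, and take $\varepsilon=(dGT)^{-2}$. Then Algorithm 2 uses $O(d^3\ln^2(dGT))$ bits, and*
$$\max_{\theta\in\mathbb B}\operatorname{Regret}_T(\theta)\le O\big(d^2\ln^5(dGT)\big)$$
*both in expectation and with probability at least $1-\varepsilon$.*

**Computational Considerations.** A round consists of $O(d^3\Lambda^2)$ arithmetic operations, $LN$ cuts, $L$ proximal steps and $L$ Gaussian integrals of $e^{-\ell_t}$. All of them involve only the current loss. For a likelihood, the integrals are the predictive probabilities of the observed outcome. In a generalized linear model, both the integrals and the proximal steps are one-dimensional.

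## 5 A Lower Bound for Bounded Memory

**Theorem 11.** *Let $d\ge2$, $S\ge1$ and $H\ge1$ be integers, and let $T\ge d^3H$. For every learner with $S$ bits, there is a fixed sequence of convex $d^2e^H$-Lipschitz losses such that*
$$\mathbb E\max_{\theta\in\mathbb B}\operatorname{Regret}_T(\theta)\ge\frac{d^2H}{480\ln(SdH)}-7.$$

The last row of Table 1 follows by taking $H=\lfloor\ln(T/d^2)\rfloor$. On the same losses, Bayes' rule has regret $O(d\ln T)$.

In the construction, the comparator is the endpoint of a random walk. Each loss rewards the direction of the next step, which favors a spread-out prediction. It also penalizes the distance to the convex hull of a small ball and many far points. One of those points is the comparator, so the comparator pays no penalty. The others are decoys, and there are too many of them to remember. In most directions the hull looks like the small ball, as in lower bounds for estimating the diameter of a convex body [2]. The learner is thus forced to concentrate its prediction.

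## A Technical Lemmas

**Lemma 12.** *In every update, $b_i\ge0$ for all $i$, and*
$$\max_{i\le N+1}\|z_i\|^2\le2C,\qquad\sum_ib_i\le C,\qquad\frac1N\sum_i\big(r(z_i+\xi_i)\wedge N\big)\le5C.$$

**Proof.** We have $b_i\ge0$ because $a_i(0)\le r(0)=0$. Let
$$e_i:=s_ia_i(z_i+\xi_i)=\langle v_i,z_i+\xi_i\rangle-b_i\ge0.\tag{3}$$
Expanding $\|z_i-v_i\|^2$ and using $\|v_i\|\le1$ gives
$$\tfrac12\|z_{i+1}\|^2-\tfrac12\|z_i\|^2+b_i+e_i=\langle v_i,\xi_i\rangle+\tfrac12\|v_i\|^2\le c_i.$$
Taking partial sums proves the first two inequalities and shows that $\sum_ie_i\le C$.

By the choice of $s_i$, either $c_i=1$ or $4e_i=(r(z_i+\xi_i)\wedge N)/N$. In both cases $(r(z_i+\xi_i)\wedge N)/N\le c_i+4e_i$. Summing proves the third inequality. ∎

**Lemma 13.** *For $z\in\mathbb R^d$, let $\varphi(z):=\mathbb E[r(z+\xi)\wedge N]$, where $\xi\sim\mathcal N(0,I)$. Then $\delta\wedge N\le3\varphi(z)+\|z\|^2$.*

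**Proof.** Let $E$ be the event $\{r(z+\xi)\le N\}$, and let $\nu:=\mathbb P(E^c)\le\varphi(z)/N$. If $\nu>1/2$, then $3\varphi(z)>N$ and we are done.

Assume $\nu\le1/2$. A change of variables and Jensen's inequality give
$$e^{-\delta}=\mathbb E\,e^{-r(z+\xi)-\langle z,\xi\rangle-\|z\|^2/2}\ge(1-\nu)\exp\Big(-\mathbb E\big[r(z+\xi)+\langle z,\xi\rangle\mid E\big]-\tfrac12\|z\|^2\Big).$$
Here $\mathbb E[r(z+\xi)\mid E]\le2\varphi(z)$ and $-\ln(1-\nu)\le2\nu$. Since $\langle z,\xi\rangle$ is centered, Cauchy–Schwarz gives
$$\mathbb E[\langle z,\xi\rangle\mid E]\le2\big|\mathbb E[\langle z,\xi\rangle\mathbf 1_{E^c}]\big|\le2\|z\|\sqrt\nu\le\tfrac12\|z\|^2+2\nu.$$
Thus $\delta\le2\varphi(z)+4\nu+\|z\|^2$. Finally, $4\nu\le\varphi(z)$ because $N\ge4$. ∎

## B Proofs of Lemmas 1–6

**Proof of Lemma 1.** The quadratic parts of $\frac12\|\theta-\mu\|_A^2$ and $\frac12\|x\|^2$ agree. Hence $r$ is $\ell$ plus an affine function, written in the coordinates $x$, and so it is closed and convex. The function $r(x)+\frac12\|x\|^2$ has minimum value $0$ at $x=0$. Therefore $r(0)=0$ and $0\in\partial r(0)$, which gives $r\ge0$.

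Changing variables to $x$ in the Gaussian integral shows that the mix loss equals $m+\delta$. Substituting for $m$ from the definition of $r$ gives (1). ∎

**Proof of Lemma 2.** Let $Z=[\zeta_1\cdots\zeta_N]$. Changing the signs of columns preserves the operator norm, and the vectors $g_i/\|g_i\|$ have norm at most one. Hence $\|Z\|_{\rm op}\le4\sqrt N$. Since $\sum_i\|v_i\|^2\le C$ and $\kappa\ge64N$,
$$\|K\|_{\rm F}^2\le\frac4{\kappa^2}\|Z\|_{\rm op}^2\sum_i\|v_i\|^2\le\frac{64NC}{\kappa^2}\le\frac C\kappa\le\frac1{64}.$$
In particular $\|K\|_{\rm op}\le1/8$. We have $\operatorname{tr}K=2C/\kappa$, and $\ln(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le1/2$. Therefore
$$\ln\det(I+K)\ge\operatorname{tr}K-\|K\|_{\rm F}^2\ge C/\kappa.$$

Next, $w=-z_{N+1}-Zb/\kappa$, where $b=(b_i)_i$. By Lemma 12 and $C\le N$,
$$\|w\|\le\sqrt{2C}+4\sqrt N\,C/\kappa\le(\sqrt2+\tfrac1{16})\sqrt C\le\tfrac32\sqrt C.$$
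It follows that
$$-\min Q=\sum_ib_i+\tfrac12w^\top(I+K)^{-1}w\le C+\tfrac47\cdot\tfrac94C\le3C.\qquad∎$$

**Proof of Lemma 3.** Let $f_i:=\langle v_i,x\rangle-b_i=s_ia_i(x)$, so that $f_i\le r(x)/(4N)$. By (3), $b_i\le\|v_i\|\|z_i\|+|\langle v_i,\xi_i\rangle|$. Lemma 12 then gives
$$|f_i|\le(R+\sqrt{2N})c_i\le2R.$$
Let $\alpha_i:=\langle\zeta_i,x\rangle/\kappa$, and let $\bar\alpha_i$ be its projection onto $[-1,1]$. Since $|\alpha_i|\le(|\langle\xi_i,x\rangle|/R+1)/k$,
$$|\alpha_i-\bar\alpha_i|\le\tfrac1k\big(|\langle\xi_i,x\rangle|/R-(k-1)\big)_+.$$
Also $(1+\bar\alpha_i)f_i\le r(x)/(2N)$, because $1+\bar\alpha_i\in[0,2]$ and $r\ge0$. Summing over $i$,
$$\sum_i(1+\alpha_i)f_i\le\tfrac12r(x)+\tfrac{2R}kV(x)\le\tfrac12r(x)+RV(x).\qquad∎$$

**Proof of Lemma 4.** Apply Lemma 13 with $z=z_i$, average over $i$, and take the expectation over the samples of the update. Since $\xi_i$ is independent of $z_i$, Lemma 12 gives
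$$\delta\wedge N\le\mathbb E\Big[\frac3N\sum_i\big(r(z_i+\xi_i)\wedge N\big)+\frac1N\sum_i\|z_i\|^2\Big]\le15\bar C+2\bar C.\qquad∎$$

**Proof of Lemma 5.** Rounding changes each matrix entry by at most $1/(4dT)$, and hence changes the matrix by at most $1/(4T)$ in operator norm. Thus
$$A^++I/(2T)\preceq\tilde A\preceq A'.$$
With Lemma 2, this gives $\ln\det\tilde A\ge\ln\det A+C/\kappa$. By induction and Step 6, every state has $1\le\det A\le e^N$.

If $\det\tilde A\le e^N$, then (2) and $\tilde A\succeq I/(2T)$ give $\|\tilde A\|_{\rm op}\le e^N(2T)^d\le e^{2N}$. Step 6 also bounds the mean. Each stored entry therefore takes $e^{O(N)}$ possible values, which proves the memory bound.

Now let $\theta\in\mathbb B$ with $\|x\|\le R$. By Lemma 2,
$$\|\theta-\mu^+\|_{A^+}\le\|x\|_{I+K}+\|w\|_{(I+K)^{-1}}\le\sqrt{9/8}\,R+2\sqrt N\le\tfrac32R.$$
The quadratic $\|\theta-\mu^+\|_{A^+}^2+\|\theta\|^2/T$ equals $\|\theta-\mu'\|_{A'}^2$ plus a non-negative constant. Hence
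$$\|\theta-\mu'\|_{\tilde A}^2\le\|\theta-\mu^+\|_{A^+}^2+1/T\le4R^2.\tag{4}$$
So $\theta\in\mathcal E$, and $\|\mu'\|\le1+2R\sqrt{2T}\le4RT$. This proves I.

If $\det\tilde A\le e^N$, then $\|\tilde\mu-\mu'\|_{\tilde A}\le\sqrt d\,e^{-N}\le1/(2RT)$ by (2). With (4) and the triangle inequality,
$$\tfrac12\|\theta-\tilde\mu\|_{\tilde A}^2\le\tfrac12\|\theta-\mu^+\|_{A^+}^2+\frac1{2T}+\frac1T+\frac1{8R^2T^2}.$$
This proves II. ∎

**Proof of Lemma 6.** Put $P:=(2dRT/\varepsilon)^d$, so that $P\le e^{N/8}$ by (2).

*Part I.* A $d\times N$ standard Gaussian matrix has operator norm above $\sqrt d+\sqrt N+s$ with probability at most $e^{-s^2/2}$ [6, Theorem II.13]. Taking $s=\sqrt N$, Part I fails with probability at most $ne^{-N/2}$.

*Part II.* For $y\in[0,1]$ we have $e^{-y}\le1-y/2$. The conditional expectation of $e^{-C/N}$ is thus at most $e^{-\bar C/(2N)}$. For a fixed copy and a fixed $s$, it follows that
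$$\exp\Big(\frac1N\sum_{u=s}^t(\bar C_u/2-C_u)\Big)$$
is a non-negative supermartingale in $t$ with initial value one. By Ville's inequality, it ever exceeds $e^N$ with probability at most $e^{-N}$. Part II therefore fails with probability at most $ne^{-N}$.

*Part III(a).* In any update, $\det A\ge1$ implies
$$\int\exp\Big(\delta-r(x/R)-\frac{\|x\|^2}{2R^2}\Big)d\theta=\frac{(2\pi R^2)^{d/2}}{\sqrt{\det A}}\le(2\pi R^2)^{d/2}.$$
Convexity and $r(0)=0$ give $r(x/R)\le r(x)/R$. Hence the integrand exceeds $e^{N/2}$ wherever (a) fails. The Lebesgue measure of $\mathbb B$ is at least $(2/\sqrt d)^d$. So in each update, (a) fails on a set of volume at most $Pe^{-N/2}\le P^{-3}$.

*Part III(b).* If $\det\tilde A>e^N$, then $\operatorname{vol}(\mathcal E)\le(2R)^de^{-N/2}\le P^{-3}$.

*Part III(c).* Fix $\theta$, and let $W(\theta)$ be the sum in (c). In each update, $x$ is determined before the samples are drawn. If $\|x\|\le R$, then $Y=\langle\xi_i,x\rangle/R$ is conditionally a centered Gaussian with variance at most one. Using $\mathbb P(|Y|>s)\le e^{-s^2/2}$ and $k-1\ge2$,
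$$\mathbb E\,e^{(|Y|-(k-1))_+}\le1+\int_0^\infty e^{s-(k-1+s)^2/2}ds\le1+e^{-(k-1)^2/2}=1+\frac1{nN}.$$
There are $nN$ samples in total, so $\mathbb Ee^{W(\theta)}\le e$. Markov's inequality and Fubini's theorem give $\mathbb E\operatorname{vol}\{\theta\in\mathbb B:W(\theta)>N\}\le e^{1-N}$. This volume is therefore at most $e^{-N/2}$, except with probability $e^{1-N/2}$.

The total failure probability is at most $3T^2P^{-4}\le\varepsilon$. The total excluded volume is at most $(2n+1)P^{-3}\le3T^2P^{-3}<\varepsilon^d$. ∎

## C Proof of Theorem 7 (Regret of Base Algorithm)

Let $\Phi_u:=\frac12\|\theta-\mu_u\|_{A_u}^2$, so that $\Phi_s\le1/2$.

Consider a round $u\in[s,t)$. By Lemma 5 I, we have $\theta\in\mathcal E$ and $\|\mu'\|\le4RT$. Property (b) of Lemma 6 then gives $\det\tilde A\le e^N$. Hence the update returns $(\tilde\mu,\tilde A)$. Lemmas 2, 3 and 5 give
$$\Phi_{u+1}\le\tfrac12\|x_u\|^2+\tfrac12r_u(x_u)+RV_u(x_u)+3C_u+2/T.\tag{5}$$

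We also have $\delta_u\le(\delta_u\wedge N)+\frac12r_u(x_u)$. This is clear if $\delta_u\le N$, and otherwise it follows from property (a) and $\|x_u\|\le R$. Combining this with (1), (5) and Lemma 4,
$$\operatorname{mix}(q_u,\ell_u)-\ell_u(\theta)\le\Phi_u-\Phi_{u+1}+17\bar C_u+3C_u+RV_u(x_u)+2/T.$$

In round $t$, identity (1) and property (a) give
$$\operatorname{mix}(q_t,\ell_t)-\ell_t(\theta)\le\Phi_t-\tfrac14\|x_t\|^2+N/2.$$

We sum these inequalities and use Parts II and III(c) of Lemma 6. The regret on $[s,t]$ is then at most
$$37\sum_{u=s}^{t-1}C_u+RN+34N^2+\frac N2+\frac52-\frac14\|x_t\|^2.$$
By Lemma 5, $\sum_{u=s}^{t-1}C_u\le\kappa\ln\det A_t\le\kappa N$. Moreover, $RN\le\kappa N$ and $34N^2+N/2+5/2\le\kappa N$. This proves the theorem. ∎

## D Proof of Theorem 9 (Meta-Algorithm Regret)

**Proof of Proposition 8.** By the definitions of $q_u$ and $\hat\pi_u$,
$$\operatorname{mix}(q_u,\ell_u)-\operatorname{mix}(q_u^j,\ell_u)=\ln(\hat\pi_{u,j}/\pi_{u,j}).$$
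We have $\pi_{u+1,j}\ge(1-1/T)\hat\pi_{u,j}$, $\pi_{s,j}\ge1/n$ and $\hat\pi_{t,j}\le1$. The sum is therefore at most $\ln n+(T-1)\ln\frac T{T-1}\le\ln n+1$. ∎

**Proof of Theorem 9.** The state consists of $L$ filters and $L$ weights that are multiples of $1/n$. By Lemma 5, it takes $O(Ld^2N)=O(d^3\Lambda^2)$ bits.

Assume the event of Lemma 6 and fix $\theta\in\Theta$. We may assume that its losses are finite, since otherwise its regret is $-\infty$. We split $[T]$ into consecutive segments, starting from $s=1$.

Given $s$, let $2^j$ be the largest power of two dividing $s$. Then $j<L$, and copy $j$ is restarted at round $s$. It has no other prescribed restart in
$$I_s:=[s,(s+2^j-1)\wedge T].$$
If copy $j$ has $\|x_t(\theta)\|>R$ for some $t\in I_s$, we end the segment at the first such $t$ and call it an *exit segment*. Otherwise the segment is all of $I_s$.

By Theorem 7 and Proposition 8, the regret of Algorithm 2 on any segment is at most $39\kappa N+1+\ln n\le40\kappa N$. On an exit segment it is at most $40\kappa N-R^2/4$.

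Group the segments into phases, ending a phase at each exit segment and at round $T$. Within a phase, the index $j$ increases strictly, because $2^{j+1}$ divides $s+2^j$. A phase thus has at most $L$ segments. Our choice of $R$ gives
$$40L\kappa N=R^2/4.$$
Every phase that ends with an exit therefore has non-positive regret. At most one phase has no exit, and its regret is at most $R^2/4$. ∎

**Proof of Corollary 10.** Assume the event of Lemma 6 and let $u\in\mathbb B$. The set $(1-\varepsilon)u+\varepsilon\mathbb B\subseteq\mathbb B$ has volume $\varepsilon^d$, so it contains some $\theta\in\Theta$. Since $\|\theta-u\|\le2\varepsilon$,
$$\operatorname{Regret}_T(u)\le R^2/4+2\varepsilon GT\le R^2/4+1.$$

For the expectation, note that copy $0$ always predicts $\mathcal N(0,I)$ and has weight at least $1/n$. By Jensen's inequality, the regret never exceeds $T(\ln n+2G\sqrt d)$. The failure event thus contributes at most $2$ to the expectation. ∎

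## E Proof of Theorem 11 (Lower Bound)

We construct a random sequence of losses that does not depend on the learner. It suffices to bound the expected regret for each fixed value of the learner's random tape. Averaging then yields a fixed sequence.

**Construction.** Let $T_0=d^3H$, $M=ST_0^4$ and $\gamma^2=\ln(MT_0)\ge1$. All losses after round $T_0$ are zero. For $t\le T_0$, set
$$\tau_t=d^{-7/2}e^{-t/d^3},\qquad\sigma_t=d^{3/2}\tau_t,\qquad\rho_t=2\gamma\sigma_t,\qquad\beta_t=\frac{d\tau_t}{4\rho_t^2}.$$
Direct calculation gives
$$\omega:=\beta_t\tau_td=\frac1{16\gamma^2d},\qquad2\beta_t^2\rho_t^2=\frac\omega2,\qquad\sum_{s>t}\tau_s^2\le\frac{\sigma_t^2}2.\tag{6}$$

Let $h=(h_1,\dots,h_{T_0})$ consist of independent uniform vectors in $\{\pm1\}^d$. Put $o_t=\sum_{s<t}\tau_sh_s$ and $\theta_*=o_{T_0+1}$. Then $\|\theta_*\|\le\sqrt d\sum_t\tau_t\le1$.

In round $t$, form a list of $M$ continuations $(h'_{t+1},\dots,h'_{T_0})$. The true continuation is placed at a uniformly random position, and the others are fresh independent uniform draws. Each continuation defines a *spike* $\tau_th_t+\sum_{s>t}\tau_sh'_s$. Let $\mathcal K_t$ be the convex hull of $\rho_t\mathbb B$ and the $M$ spikes. With $y=\theta-o_t$, define
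$$\ell_t(\theta):=\max\{-\beta_t\langle h_t,y\rangle,-1\}+\operatorname{dist}(y,\mathcal K_t)/\rho_t.$$
This loss is convex and at least $-1$. Its Lipschitz constant is at most $\beta_t\sqrt d+1/\rho_t\le1/\sigma_t\le d^2e^H$.

**The comparator's loss.** The point $\theta_*-o_t$ is a spike, so it lies in $\mathcal K_t$. Hence $\ell_t(\theta_*)=-Y+(Y-1)_+$, where
$$Y=\omega+\beta_t\sum_{s>t}\tau_s\langle h_t,h_s\rangle.$$
By (6) and Hoeffding's lemma, $Y-\omega$ is centered and sub-Gaussian with variance proxy $\beta_t^2d\sigma_t^2/2=1/(512\gamma^4)$. Since $\omega\le1/16$,
$$\mathbb E(Y-1)_+\le\mathbb Ee^{2\gamma^2(Y-1)}\le e^{-15\gamma^2/8+1/256}\le1/T_0.$$
We conclude that
$$\mathbb E\,\ell_t(\theta_*)\le-\omega+1/T_0.\tag{7}$$

**The state reveals little about the future.** Let $\mathsf m_t$ be the learner's state before round $t$, and let $P_t$ be the law of $(h,\mathsf m_t)$. Let $P_t^0$ be the corresponding law in a *null process*, where every list consists of $M$ fresh draws. Under $P_t^0$, the pair $(h_{<t},\mathsf m_t)$ is independent of $h_{\ge t}$. We claim that
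$$\operatorname{TV}(P_t,P_t^0)\le1/T_0\qquad\text{for all }t\le T_0.\tag{8}$$

Start from $P_t^0$, and compare one true round with one null round. Condition on $(h_{\le t},\mathsf m_t)$. In the true round, the list entries $X_1,\dots,X_M$ are independent and uniform. Moreover $h_{>t}=X_J$, where $J$ is uniform and independent of the list. The next state $\mathsf m'$ is a function of the list. In the null round, $\mathsf m'$ and $h_{>t}$ have the same marginals as in the true round, but are independent.

The relative entropy between the two outcomes is therefore the mutual information
$$I(\mathsf m';X_J)\le\frac1M\sum_{i=1}^MI(\mathsf m';X_i)\le\frac{I(\mathsf m';X_1,\dots,X_M)}M\le\frac SM.$$
The first inequality uses the independence of $J$ from the list, and the second uses the independence of the $X_i$. By Pinsker's inequality, the two outcomes are within $\sqrt{S/M}=T_0^{-2}$ in total variation.

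Applying one true round to both $P_t$ and $P_t^0$ cannot increase their distance. Hence
$$\operatorname{TV}(P_{t+1},P_{t+1}^0)\le\operatorname{TV}(P_t,P_t^0)+T_0^{-2}.$$
Since $P_1=P_1^0$, this proves (8).

**The learner's loss.** Fix $h_{<t}$ and a point $\theta=o_t+y$. Call $y\ne0$ *exposed* if some spike $u$ satisfies $\langle u,y\rangle>\rho_t\|y\|$. We have $\|\tau_th_t\|\le\gamma\sigma_t=\rho_t/2$. By (6), Hoeffding's inequality and a union bound, $y$ is exposed with probability at most $Me^{-\gamma^2}=1/T_0$.

If $y$ is not exposed, then $\operatorname{dist}(y,\mathcal K_t)=(\|y\|-\rho_t)_+$. Therefore
$$\mathbb E\,e^{-\ell_t(\theta)}\le\exp\Big(\big(1\wedge\tfrac12\beta_t^2\|y\|^2\big)-\big(\|y\|/\rho_t-1\big)_+\Big)+\frac e{T_0}\le e^{\omega/2}+\frac e{T_0}.\tag{9}$$
For the last step, the exponent is at most $2\beta_t^2\rho_t^2=\omega/2$ when $\|y\|\le2\rho_t$, and it is non-positive otherwise.

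Under $P_t^0$, the prediction $q_t$ is independent of $h_{\ge t}$ given $h_{<t}$. So (9) can be integrated against $q_t$. The quantity $\mathbb E_{\theta\sim q_t}e^{-\ell_t(\theta)}$ lies in $[0,e]$. By (8), its expectation in the true process is at most $e^{\omega/2}+2e/T_0$. Jensen's inequality then gives
$$\mathbb E\operatorname{mix}(q_t,\ell_t)\ge-\frac\omega2-\frac{2e}{T_0}.\tag{10}$$

**Conclusion.** Subtracting (7) from (10) and summing over $t\le T_0$,
$$\mathbb E\operatorname{Regret}_T(\theta_*)\ge\frac{T_0\omega}2-2e-1\ge\frac{d^2H}{32\gamma^2}-7.$$
Since $\gamma^2=\ln(Sd^{15}H^5)\le15\ln(SdH)$, the theorem follows. ∎
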